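# Solving Tree-Structured Quadratic Programs in Nearly the Classical Factorization Time, with Applications to Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Model Predictive Control (MPC), a problem without inequality constraints and with stage sizes $n_t$ is solved by one Riccati factorization in $O(\sum_t n_t^3)$ operations. In this paper it is shown that inequality constraints increase this bound only by a polylogarithmic factor per digit of accuracy, however the stage sizes vary. The result holds for every convex quadratic program whose stages form a tree of degree at most three, provided that an optimal solution exists and a bound on it is known. The algorithm is randomized, works in exact real arithmetic, and returns a point that is optimal and feasible to within $\varepsilon$. For linear programs with $m$ bounded variables and given recursive separators with exponent $\alpha$, the cost per digit is $\tilde O(m+m^{3\alpha})$, which is that of classical nested dissection. This improves the published bound for $1/4<\alpha<1/2$ and is nearly linear for $\alpha\le1/3$. No factorization is modified between iterations. Instead, the variables that connect the stages are rescaled using the response of the problem to random perturbations.

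## 1 Introduction

In Model Predictive Control (MPC), each control input is obtained from a constrained finite-time optimal control (CFTOC) problem. Without the inequality constraints, a single Riccati recursion solves this problem. With them, active-set (AS) and interior-point (IP) methods solve a long sequence of unconstrained problems, [1], [2]. A basic question is how much more the constrained problem has to cost.

In [1], Nielsen and Axehill make the sequence cheaper by modifying the Riccati factorization instead of re-computing it. A change at one stage is propagated, with low rank, through all earlier stages. The stages can also be eliminated along a balanced tree, [3], and such factorizations can be modified as well, [4]. These results concern the cost of one iteration.

Bounds for the complete solution have been obtained by combining factorization updates with IP methods. A linear program (LP) with $m$ variables and treewidth $\tau$ can be solved in $\tilde O(m\tau^2)$ operations per digit, [5]. This was improved to $\tilde O(m\tau^{(\omega+1)/2})$ in [6] and extended to quadratic programs (QPs) in [7], where $\omega$ is the exponent of matrix multiplication. These bounds charge every stage as if it were the largest one, whereas the factorization charges each stage for its own size.

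The difference is large in nested dissection, [9], which has a few large and many small separators. For separators with exponent $\alpha$, Dong, Goranci, Li, Sachdeva and Ye [8] obtain $\tilde O(m+m^{1/2+2\alpha})$. The second term arises because each of about $\sqrt m$ iterations reaches the largest separator. They describe this as a natural barrier for their type of method, and pose the factorization time $\tilde O(m+m^{\alpha\omega})$ as an open problem. For dense LPs, the factorization time was recently attained by Jiang, Kyng and Zöcklein [10].

The main contribution in this paper is an algorithm that solves a convex QP with stages of sizes $n_v$, arranged in a tree of degree at most three, in $\tilde O(\sum_v n_v^3)$ operations per digit. For separable problems this gives $\tilde O(m+m^{3\alpha})$. With feasibility required to within $\varepsilon$, the problem in [8] is thereby settled for $\alpha\le1/3$, and for all $\alpha<1$ when classical matrix multiplication is used. It is not settled for $\alpha>1/3$ with fast matrix multiplication, and the exponent in [8] is not improved for $\alpha\ge1/2$. The algorithm is randomized, and exact real operations are counted.

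The inner iteration builds on known ideas. It solves a fixed-point equation of Douglas–Rachford type, [11], with smoothed complementarity conditions, by randomized mirror descent. This combination is used for dense LPs in [10], and the mirror map is a radial version of the one in [12]. The new part is the outer iteration, which learns a scaling for all edges of the tree by duplicating subtrees and driving the two copies apart with noise. It is related in spirit to rescaling methods for LPs, [13], and to the Gaussian positions of convex bodies, [14].

In this paper, $\|\cdot\|$ is the Euclidean or spectral norm, $f^*$ is the convex conjugate of $f$, and $\operatorname{sym}M=(M+M^T)/2$. The notation $\tilde O$ hides factors that are polylogarithmic in the problem size and in the number of digits. An *operation* is an arithmetic operation or comparison on real numbers, a square root, exponential or logarithm, or the drawing of a uniform or Gaussian random number.

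Section 2 states the problem and the main theorem, and Section 3 contains preliminaries. The algorithm is derived in Section 4 and applied to separable problems in Section 5. Conclusions are given in Section 6.

## 2 Problem Formulation

Consider the CFTOC problem

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{t=0}^{N}\ell_t(x_t,u_t)\\
\text{subject to}\quad&x_0=\bar x,\quad x_{t+1}=A_tx_t+B_tu_t+a_t,&&0\le t<N,\\
&H_{x,t}x_t+H_{u,t}u_t+h_t\preceq0,&&0\le t\le N,
\end{aligned}\tag{1}
$$

where the $\ell_t$ are convex quadratic functions and all dimensions may depend on $t$.

More generally, consider a tree in which each node has at most three neighbors. Each edge $e$ carries a vector $x_e$, and each node $v$ has a private vector $u_v$. Let $w_v$ collect $u_v$ and the vectors on the edges at $v$. The problem is

$$
\text{minimize}\ \sum_v\Big(\tfrac12w_v^TQ_vw_v+l_v^Tw_v\Big)\quad\text{subject to}\quad G_vw_v\preceq h_v\ \text{ for all }v,\tag{2}
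$$

with $Q_v\succeq0$. Equalities are written as pairs of inequalities. Problem (1) is the case of a path, and binary scenario trees are also covered. Define

$$
n_v\triangleq1+\dim w_v+\dim h_v,\qquad \mathcal C\triangleq\sum_vn_v^3 .
$$

Then $O(\mathcal C)$ is the usual operation count for one Riccati factorization on the tree. An *$\varepsilon$-solution* is a point whose cost exceeds the optimal one by at most $\varepsilon$, and which violates no constraint by more than $\varepsilon$.

**Theorem 1.** *Assume that (2) has an optimal solution, and that a number $L\ge1$ is given which bounds the absolute values of its entries and of all entries of the data. Let $0<\varepsilon<1$ and $\Lambda=\log_2(4\mathcal CL/\varepsilon)$. There is a randomized algorithm that uses*

$$
O\big(\mathcal C\Lambda\log^{c}(\mathcal C\Lambda)\big)
$$

*operations, where $c$ is an absolute constant, and returns an $\varepsilon$-solution with probability at least $3/4$.*

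No strict convexity, strict feasibility, stability or controllability is assumed. The proof is completed in Section 4.5.

**Remark 1.** Suppose that the model in (1) becomes coarser along the horizon, with $n_t=\Theta((N/(t+1))^{1/3})$. Then Theorem 1 gives $\tilde O(N)$ operations per digit. The treewidth can be of order $N^{1/3}$, and the bounds in [5]–[7] are then at least $N^{3/2}$.

## 3 Optimization Preliminaries

### 3.1 Reduction to a balanced network

A *network problem* is defined on a rooted tree of depth $D$, with arbitrary degrees. Edge $e$ carries a variable $x_e\in\mathbb R^{d_e}$, the vector $x_v$ collects the variables on the edges at $v$, and the problem is

$$
\text{minimize}\ \sum_vf_v(x_v).\tag{3}
$$

There are two kinds of nodes.

- At a *quadratic node*, $f_v(x)=\frac12x^TH_vx+c_v^Tx$, where $\chi^{-1}I\preceq H_v\preceq\chi I$ and $\|c_v\|\le\chi$.
- A *bound node* is a leaf, joined to a quadratic node by an edge with $d_e=1$. Here $f_v$ is the indicator function of $[0,\infty)$.

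The size of a node is $1+\dim x_v$. The unique solution is denoted $x^\star$.

**Lemma 1.** *To find an $\varepsilon$-solution of (2), it suffices to find $x_v^\star$ to accuracy $1/\chi$ at the quadratic nodes of a network problem in which $D=O(\log 2\mathcal C)$, $\log\chi=O(\Lambda)$, and the cubes of the node sizes sum to $O(\mathcal C\log2\mathcal C)$. The reduction takes $\tilde O(\mathcal C)$ operations.*

*Proof.* Add an empty node if there is only one. The tree is first balanced in a standard way, cf. [15], by cutting it recursively into connected pieces until single nodes remain. A piece with at most three outgoing edges is cut at an edge that leaves at most $3/4$ of its nodes on either side. A piece with four outgoing edges is cut at an edge that separates them two by two. Both cuts exist since the degrees are at most three. The pieces form a binary tree of depth $O(\log2\mathcal C)$.

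In this new tree, the edge above a single node $v$ carries a copy of $w_v$. The edge above a larger piece carries copies of the variables on its outgoing edges. Each larger piece requires the copies of a variable on its adjacent edges to agree. Each inequality gets a slack variable, attached as a bound node. An original edge is outgoing for at most two pieces at each depth, which gives the bound on the sizes.

Let $x$ be the stacked variables, $J(x)$ the cost, and $Ex=d$ the equalities. Below, "polynomial" means polynomial in $2\mathcal CL/\varepsilon$. The given optimal solution lifts to a point $x^\circ$ of polynomial norm. Add $\frac\delta2\|x_v\|^2$ at each node other than the bound nodes, where $1/\delta$ is polynomial and the added cost at $x^\circ$ is at most $\varepsilon/2$. Replace the equalities by the penalty $\frac r2\|Ex-d\|^2$. The result is a network problem, and

$$
J(x^\star)+\tfrac\delta2\|x^\star\|^2+\tfrac r2\|Ex^\star-d\|^2\le J(x^\circ)+\varepsilon/2 .
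$$

Since $J(x)\ge-\|l\|\|x\|$, both $\|x^\star\|$ and $r\|Ex^\star-d\|^2$ have polynomial bounds that do not depend on $r$. Two copies of a variable are linked by at most $2D$ equalities, and $J$ has a polynomial Lipschitz constant on balls of polynomial radius. Hence, for sufficiently large polynomial $r$ and $\chi$, keeping one copy of each variable gives an $\varepsilon$-solution. ∎

From now on $n_v=1+\dim x_v$ and $\mathcal C=\sum_vn_v^3$ refer to the network problem. Edges with $d_e=0$ are left out of all sums. The edge $e=\{u,v\}$ is given the weight $\kappa_e\triangleq\max(n_u,n_v)$, so that

$$
\sum_e\kappa_e^2\le\sum_e\kappa_e^2d_e\le\mathcal C.\tag{4}
$$

### 3.2 Optimality conditions and scalings

A pair $(v,e)$ with $e$ incident to $v$ is called a *port*. A *point* $z=(x,y)$ assigns vectors $x_{v,e},y_{v,e}\in\mathbb R^{d_e}$ to each port. Its norm and its *mismatch* are

$$
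|z|\triangleq\sum_{(v,e)}\kappa_e\big(\|x_{v,e}\|+\|y_{v,e}\|\big),\qquad
\mu(z)\triangleq\max_{e=\{u,v\}}\frac{\max\big(\|x_{u,e}-x_{v,e}\|,\ \|y_{u,e}+y_{v,e}\|\big)}{\kappa_e}.
$$

The optimality conditions for (3) give a point $z^\star$ with $\mu(z^\star)=0$ and $y_v^\star\in\partial f_v(x_v^\star)$ for all $v$.

A *scaling* consists of a number $s>0$ and invertible matrices $T_e$, which are positive on the edges to bound nodes. It replaces $x_{v,e}$ by $T_ex_{v,e}$, $y_{v,e}$ by $sT_e^{-T}y_{v,e}$, and the cost by $s$ times the cost. This preserves the two kinds of nodes and the optimality conditions, but not the bounds involving $\chi$. Unless otherwise stated, all quantities are expressed in the current scaling.

In the analysis, points are measured from $z^\star$, and the difference is called a *deviation*. Let $\tilde f_v(x)=f_v(x_v^\star+x)-f_v(x_v^\star)-x^Ty_v^\star$. Both $\tilde f_v$ and $\tilde f_v^*$ are nonnegative and vanish at zero. For deviations $z=(x,y)$ and $\zeta=(\xi,\upsilon)$ define

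$$
\Phi_v(z)\triangleq\tilde f_v(x_v)+\tilde f_v^*(y_v),\qquad
[z,\zeta]_{v,e}\triangleq x_{v,e}^T\upsilon_{v,e}+\xi_{v,e}^Ty_{v,e}.
$$

Let $\Phi=\sum_v\Phi_v$, $[z,\zeta]_v=\sum_e[z,\zeta]_{v,e}$ and $[z,\zeta]=\sum_v[z,\zeta]_v$. Since $\tilde f_v^{**}=\tilde f_v$,

$$
\Phi_v(\zeta)=\sup_z\big([z,\zeta]_v-\Phi_v(z)\big).\tag{5}
$$

On an edge $\{u,v\}$ it holds that $x_u^T\upsilon_u+x_v^T\upsilon_v=(x_u-x_v)^T\upsilon_u+x_v^T(\upsilon_u+\upsilon_v)$, and similarly for $\xi$ and $y$. Hence

$$
\sum_{e=\{u,v\}}\big|[z,\zeta]_{u,e}+[z,\zeta]_{v,e}\big|\le\mu(z)|\zeta|+\mu(\zeta)|z|.\tag{6}
$$

If the sum is restricted to some of the edges, only the mismatch on those edges is needed.

## 4 Local Rescaling of the Network

The algorithm works in rounds. Each round doubles $s$, modifies the matrices $T_e$, and keeps a *center* $z^0$ close to $z^\star$ in the scaled norm. The following parameters are used, with no attempt to optimize the constants:

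$$
\beta=\tfrac1{20},\quad t_0=\sqrt{2\ln(2\mathcal C)},\quad\Gamma=100\beta^{-5}D(t_0+1),\quad W=14\Gamma^2\mathcal C,\quad\eta=\frac1{320\operatorname{arsinh}(320W)} .
$$

Note that $W=\tilde O(\mathcal C)$ and $1/\eta=\tilde O(1)$ for the networks in Lemma 1. The center will satisfy

$$
|z^0-z^\star|\le320W.\tag{7}
$$

### 4.1 The quality of a scaling

An edge $e$ has *level* $j$ if its lower endpoint has depth $j$. Its lower port is denoted $e{\downarrow}$.

A *$j$-split deviation* is a pair $z=(z^1,z^2)$ of deviations that agree at all nodes of depth less than $j$. Its mean is $\bar z=(z^1+z^2)/2$. The quantities $|z|$ and $\Phi(z)$ are defined as averages over the two copies. The mismatch $\mu(z)$ is the maximum over both copies, except that *on edges of level $j$ only the mean is tested*. Hence the two copies of a subtree can move apart without affecting the rest of the tree. Replacing both copies by $\bar z$ does not increase $|z|$, $\Phi(z)$ or $\mu(z)$.

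**Definition 1.** A scaling has *quality* $\rho\ge1$ if, for all $j$ and all $j$-split deviations $z$,

$$
|z|\le\rho\,\Psi(z),\qquad\Psi(z)\triangleq W+\Phi(z)+W\mu(z).\tag{8}
$$

The next lemma bounds the pairing of two split deviations on all edges of one level simultaneously. The symbol $\operatorname{avg}$ denotes the average over copy indices in $\{1,2\}$.

**Lemma 2.** *Let $\zeta$ be $j$-split and let $z$ be $i$-split. Then*

$$
\sum_{e\text{ of level }j}\operatorname*{avg}_{k,l}\big|[\zeta^k,z^l]_{e\downarrow}\big|\le2\Phi(\zeta)+2\Phi(z)+2\mu(z)|\zeta|+2\mu(\zeta)|z|.
$$

*Proof.* If $i>j$, replace both copies of $z$ by $\bar z$. This leaves the left-hand side unchanged and does not increase the right-hand side. Hence it can be assumed that $\mu(z)$ and $\mu(\zeta)$ bound the mismatch of each copy on all edges of level greater than $j$. Put $\Delta=\mu(z)|\zeta|+\mu(\zeta)|z|$.

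The sum of $[\zeta^k,z^l]_v$ over the subtree below $e$ equals $[\zeta^k,z^l]_{e\downarrow}$ plus the terms from the edges inside that subtree. The subtrees are disjoint. By (6), the left-hand side is therefore at most $\operatorname{avg}\sum_v|[\zeta^k,z^l]_v|+\Delta$.

If $a\le b$ and $b\ge0$, then $|a|\le2b-a$. Together with (5), this gives

$$
\operatorname*{avg}_{k,l}\sum_v\big|[\zeta^k,z^l]_v\big|\le2\Phi(\zeta)+2\Phi(z)-[\bar\zeta,\bar z].
$$

Finally, $|[\bar\zeta,\bar z]|\le\Delta$ by (6). ∎

### 4.2 Probing one level

Introduce the variables $p=x+y$ and $q=x-y$. At a quadratic node, the relation $y=\nabla f_v(x)$ is equivalent to $q=R_v(p)$, where $R_v=2\operatorname{prox}_{f_v}-I$ is affine. At a bound node, define $R_v(p)=\sqrt{p^2+1}$, which corresponds to $x>0$ and $xy=-1/4$. All $R_v$ are nonexpansive. An edge has no mismatch if and only if $p$ at each end equals $q$ at the other end.

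Now fix a level $j$ and take two copies of every node. A copy of a node is called a *block*, and $n_a$ is the size of block $a$. The vectors $p$ and $q=R(p)$ stack all blocks. Three more objects are needed.

- The linear map $\Pi_j$ gives each port the value at the opposite port of the same edge and the same copy. On edges of level $j$, it instead gives both copies the mean of the two opposite values. Thus $\|\Pi_j\|\le1$.
- For each edge $e$ of level $j$, let $g_e\in\mathbb R^{d_e}$ be an independent standard Gaussian vector. Let $b_e$ be $\Gamma\kappa_e$ times the vector obtained by clipping the entries of $g_e$ to $[-5,5]$. The vector $b$ equals $b_e$ and $-b_e$ on the two copies of $e{\downarrow}$, and is zero elsewhere. It is orthogonal to the range of $\Pi_j$, and $\|b\|^2\le50\Gamma^2\mathcal C$ by (4).
- Let $\psi(t)=\int_0^t\operatorname{arsinh}r\,dr$ and $h(d)=\sum_an_a^2\psi(\|d_a\|/n_a)$. Its conjugate is $h^*(\theta)=\sum_an_a^2(\cosh(\|\theta_a\|/n_a)-1)$. For $t\ge0$ it holds that $t-1\le\psi(t)\le t\operatorname{arsinh}t$ and $\psi(2t)\le4\psi(t)$.

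Let $p^0=x^0+y^0$ in both copies. The *probe* is the solution of

$$
F(p)\triangleq p-\Pi_jR(p)-b+\eta\nabla h(p-p^0)=0.\tag{9}
$$

The map $p-\Pi_jR(p)$ is monotone, and $h$ is strictly convex with superlinear growth. Hence (9) has exactly one solution. The Jacobian of $F$ has a positive definite symmetric part, so the solution depends smoothly on $b$.

Let $\zeta=\zeta(g)$ be the deviation of the probe. A superscript "$-$" with index $e$ denotes half the difference between the two copies at $e{\downarrow}$.

**Lemma 3.** *Assume (7). For every $g$, the deviation $\zeta$ is $j$-split, and*

$$
\Phi(\zeta)\le W,\qquad\mu(\zeta)\le1,\qquad h(p-p^0)\le4W/\eta,\qquad\|p_e^--b_e\|\le\kappa_e
$$

*for all edges $e$ of level $j$.*

*Proof.* Equation (9) is invariant under exchanging the copies at all nodes of depth less than $j$. By uniqueness, these copies agree.

Put $\theta=\nabla h(p-p^0)$, $\tilde p=p-p^\star$ and $\tilde q=q-q^\star$. Since $p^\star=\Pi_jq^\star$, equation (9) reads $\tilde p+\eta\theta=\Pi_j\tilde q+b$. Taking squared norms gives

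$$
\|\tilde p\|^2-\|\tilde q\|^2\le\|b\|^2-2\eta\theta^T\tilde p .
$$

For a quadratic block, $\Phi_v=\xi^T\upsilon$. For a bound block, $\Phi_v=-xy^\star-x^\star y=\xi\upsilon+1/4$. In both cases $4\xi^T\upsilon=\|\tilde p_a\|^2-\|\tilde q_a\|^2$.

By convexity, $-\theta^T\tilde p\le h(p^\star-p^0)-h(p-p^0)$. By (7), $h(p^\star-p^0)\le640W\operatorname{arsinh}(320W)=2W/\eta$. Averaging over the copies now gives

$$
\Phi(\zeta)+\tfrac\eta4h(p-p^0)\le\tfrac14\mathcal C+\tfrac18\|b\|^2+\tfrac12W\le W .
$$

This proves the first and third bounds. It follows that $\|p_a-p_a^0\|/n_a\le5W/\eta$, and hence

$$
\eta\|\theta_a\|\le\eta n_a\operatorname{arsinh}(5W/\eta)\le n_a .
$$

Thus $p-\Pi_jq-b$ has norm at most $\kappa_e$ on each port of $e$. This gives the fourth bound. The two mismatch vectors of an edge are half the sum and half the difference of the residuals at its two ends, where means are taken on level $j$. This gives the second bound. ∎

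The *response* of an edge $e$ of level $j$ is

$$
M_e(g)\triangleq\frac1{\Gamma\kappa_e}\frac{\partial q_e^-}{\partial g_e},\qquad M_e\triangleq\mathbb E\,M_e(g).
$$

It is defined for almost all $g$, and it satisfies $\|M_e(g)\|\le1$. To see this, vary only $b_e$ and linearize (9), which gives $(I+\eta\nabla^2h)\,dp=\Pi_jdq+db$. Then

$$
\|dq\|^2\le\|dp\|^2\le\|\Pi_jdq\|^2+\|db\|^2\le\|dq\|^2-2\|dq_e^-\|^2+2\|db_e\|^2 .
$$

The same bound holds if the linearization is made at an approximate solution.

### 4.3 Computing a probe

The probe is computed by Algorithm 1. A block is visited often only if it is far from the center or has a large residual, and a visit affects only its neighbors.

> **Algorithm 1** Computation of a probe
>
> 1. Set $\theta:=0$ and $\tau:=0$. Maintain $p=p^0+\nabla h^*(\theta)$ and $F=F(p)$.
> 2. **while** $\tau<T$ **do**
> 3. &emsp; Let $\lambda_a=8\big(\cosh(\|\theta_a\|/n_a)+\|F_a\|/n_a\big)$ and $\lambda=\sum_a\lambda_a$.
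> 4. &emsp; Draw a block $a$ with probability $\lambda_a/\lambda$.
> 5. &emsp; Set $\theta_a:=\theta_a-F_a/\lambda_a$ and $\tau:=\tau+1/\lambda$.
> 6. **end while**

**Lemma 4.** *Assume (7), let $0<\vartheta<1$, and let $T=c_1\eta^{-1}\log(W/\vartheta)$ for a sufficiently large absolute constant $c_1$. With probability at least $1-\vartheta$, Algorithm 1 yields the probe to within $W$ in the norm $|\cdot|$, and all $M_e(g)$ of level $j$ to within $\beta^4/2$. The expected number of operations is $O(W\eta^{-2}\log^2(W/\vartheta))$.*

*Proof.* Let $p^\circ,\theta^\circ$ denote the exact solution and let $d=p^\circ-p^0$. Define

$$
V(\theta)=h^*(\theta)-h^*(\theta^\circ)-d^T(\theta-\theta^\circ).
$$

Then $\nabla V=p-p^\circ$ and $V(0)=h(d)\le4W/\eta$. The Hessian of $h^*$ on block $a$ lies between $I$ and $\cosh(\|\theta_a\|/n_a)I$.

*Convergence.* Let $\Delta p$, $\Delta\theta$ and $\Delta r$ be the differences of $p$, $\theta$ and $r=p-\Pi_jR(p)$ from their values at the solution. Nonexpansiveness gives $\Delta r^T\Delta p\ge\frac12\|\Delta r\|^2$. Moreover, $\Delta\theta^T\Delta p\ge\max(V,\|\Delta\theta\|^2)$. Since $F=\Delta r+\eta\Delta\theta$,

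$$
F^T\Delta p\ge\tfrac14\|F\|^2+\tfrac\eta2V .
$$

A step has length at most $n_a/8$, so the Hessian along it is at most $\lambda_a/4$. The step therefore changes $V$ by at most $(-F_a^T\Delta p_a+\frac18\|F_a\|^2)/\lambda_a$. Conditionally on the past, the next value $V^+$ satisfies

$$
\mathbb E\,V^+\le V-\lambda^{-1}\big(\tfrac18\|F\|^2+\tfrac\eta2V\big).\tag{10}
$$

Hence $Ve^{\eta\tau/2}$ is a nonnegative supermartingale. With probability at least $1-\vartheta$, the final value of $V$ is at most $V(0)e^{-\eta T/2}/\vartheta$. Now $V\ge\frac12\|\Delta\theta\|^2$, and $\nabla^2h^*=O(W/\eta)$ within distance one of $\theta^\circ$. Thus $\|\Delta p\|$ is below any prescribed power of $1/W$ if $c_1$ is large enough.

*Cost.* The maps $R_v$ are formed once, in $O(\mathcal C)$ operations. A step at block $a$ changes $q_a$, $F_a$, and the parts of $F$ on the ports opposite to $a$. If the squared norms are updated incrementally and the rates are kept in a binary sum tree, the step costs $O(n_a^2\log W)$.

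Fenchel's inequality gives $h^*(\theta)\le V+d^T\theta\le V+\frac12h(2d)+\frac12h^*(\theta)$. Hence $h^*(\theta)\le2V+16W/\eta$, and

$$
\sum_a\lambda_an_a^2\le8h^*(\theta)+12\sum_an_a^2+4\|F\|^2=O\big(V+\|F\|^2+W/\eta\big).
$$

The conditional expected cost of a step is $O(\log W)$ times this quantity divided by $\lambda$. Summing (10) over the steps gives $\mathbb E\sum(V+\|F\|^2)/\lambda\le8V(0)/\eta$, and $\sum1/\lambda\le T+1$. This proves the operation count for Algorithm 1, and in particular that it terminates almost surely.

*Responses.* Let $J=I-\Pi_jR'(p)+\eta\nabla^2h(p-p^0)$, so that $dq=R'(p)J^{-1}db$. Group the two copies of each node. Then $J$ has the block pattern of the tree, and the responses involve only the diagonal blocks of $J^{-1}$. These are obtained from a Riccati-type recursion. With $v$ denoting a child of $u$,

$$
P_u=J_{uu}-\sum_vJ_{uv}P_v^{-1}J_{vu},\qquad
(J^{-1})_{vv}=P_v^{-1}+P_v^{-1}J_{vu}(J^{-1})_{uu}J_{uv}P_v^{-1},
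$$

and $(J^{-1})_{uu}=P_u^{-1}$ at the root. The pivots are invertible since $\operatorname{sym}J\succ0$. The blocks $J_{uv}$ and $J_{vu}$ have at most $2d_e$ nonzero rows. An edge therefore costs $O(d_e(n_u^2+n_v^2))$ and a node $O(n_v^3)$, for a total of $O(\mathcal C)$.

Finally, $\|J^{-1}\|=O(W/\eta^2)$ near $p^\circ$. The matrices $R'$ and $\nabla^2h$ are Lipschitz continuous with absolute constants. Evaluating $J$ at the computed point thus gives the stated accuracy. ∎

### 4.4 Modifying the scaling

Assume that estimates $\hat M_e$ are available for all edges, with

$$
\|\hat M_e\|\le1,\qquad\|\operatorname{sym}(\hat M_e-M_e)\|\le\beta^4.\tag{11}
$$

Put $S_e=(I+\operatorname{sym}\hat M_e)/2$, so that $0\preceq S_e\preceq I$. In directions where $S_e$ is close to one, the subtree absorbs the noise in $x$. It will be seen that the deviations of $y$ are then small, so $x$ can be compressed and $y$ stretched. Where $S_e$ is close to zero, the roles are reversed. The modified scaling is

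$$
s'=2s,\qquad T_e'=K_eT_e,\qquad K_e\triangleq\big((1+\beta)I-S_e\big)(S_e+\beta I)^{-1}.\tag{12}
$$

It maps the values $(x,y)$ on a port to $(K_ex,2K_e^{-1}y)$. A prime marks a quantity measured in the modified scaling. Since $\|K_e^{\pm1}\|\le2/\beta$,

$$
\Phi'=2\Phi,\qquad[z,\zeta]'=2[z,\zeta],\qquad|z|'\le80|z|,\qquad\mu(z)\le\tfrac2\beta\mu'(z).\tag{13}
$$

**Lemma 5.** *Assume (7) and (11), and that the current scaling has quality $\rho$. Then every split deviation $z$ satisfies*

$$
|z|'\le7\beta|z|+\beta^2\big(W+\Phi(z)+\rho W\mu(z)\big).\tag{14}
$$

*Proof.* Assume that $\Phi(z)<\infty$, and put $B=6(W+\Phi(z)+\rho W\mu(z)+|z|)$. Let $\gamma$ be the probability that a standard Gaussian variable lies in $[-5,5]$. Then $1-\gamma\le\beta^4$. On the ports of $e$, define the seminorms

$$
\nu_e^x(x)=\tfrac12\|(\gamma I-M_e)^Tx\|\le\|x\|,\qquad\nu_e^y(y)=\tfrac12\|(\gamma I+M_e)^Ty\|\le\|y\|.
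$$

Let $\nu(z)$ be defined as $|z|$, but with these seminorms in place of the norms. It will first be shown that $\nu(z)$ is small.

Fix a level $j$ and consider its probe $\zeta(g)$. By Lemma 3 and (8), $|\zeta|\le3\rho W$. For an edge $e$ of this level, let $y_e^l$ be the $y$-part of $z^l$ at $e{\downarrow}$, and define

$$
\varphi_e^l(g)=\tfrac12(b_e+q_e^-)^Ty_e^l .
$$

By Lemma 3, $\frac12(b_e+q_e^-)$ differs from $\xi_e^-=\frac12(p_e^-+q_e^-)$ by at most $\kappa_e$ in norm. Apply Lemma 2 to $\zeta$ and to $z$ with its $x$-part set to zero. For every $g$, this gives

$$
\sum_e\operatorname*{avg}_l|\varphi_e^l(g)|\le2W+2\Phi(z)+6\rho W\mu(z)+3|z|\le B.\tag{15}
$$

The vectors $b_e$ and $q_e^-$ are bounded Lipschitz functions of $g$. Gaussian integration by parts, [16], gives $\mathbb E\,b_eg_e^T=\Gamma\kappa_e\gamma I$ and $\mathbb E\,q_e^-g_e^T=\Gamma\kappa_eM_e$. Therefore

$$
\big\|\mathbb E\,\varphi_e^lg_e\big\|=\Gamma\kappa_e\nu_e^y(y_e^l).
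$$

The left-hand side is bounded by the truncation argument behind the level-1 inequality, [17]. For a unit vector $a$, the variable $X=a^Tg_e$ is standard Gaussian, and $\mathbb E\,|X|1_{|X|>t_0}\le e^{-t_0^2/2}=1/(2\mathcal C)$. Since $|\varphi_e^l|\le2B$,

$$
\big\|\mathbb E\,\varphi_e^lg_e\big\|\le t_0\,\mathbb E|\varphi_e^l|+B/\mathcal C .
$$

There are at most $\mathcal C$ edges, so (15) gives

$$
\sum_e\operatorname*{avg}_l\kappa_e\nu_e^y(y_e^l)\le(t_0+1)B/\Gamma .
$$

The same argument with $\frac12(b_e-q_e^-)$ gives the same bound for the $x$-part.

Now sum over the $D$ levels. Up to sign and mismatch, the value at an upper port equals the value at the lower port, or the mean of its two copies. Using (4),

$$
\nu(z)\le\frac{4D(t_0+1)B}{\Gamma}+2\mathcal C\mu(z)=\frac{\beta^5B}{25}+2\mathcal C\mu(z).\tag{16}
$$

It remains to relate $|z|'$ to $\nu(z)$. The function $((1+\beta-t)/(t+\beta))^2$ is convex on $[0,1]$, and thus lies below its chord. Hence $K_e^2\preceq\beta^2I+4\beta^{-2}(I-S_e)$. By (11),

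$$
x^T(I-S_e)x\le\|x\|\nu_e^x(x)+\beta^4\|x\|^2\le2\beta^4\|x\|^2+\tfrac14\beta^{-4}\nu_e^x(x)^2 .
$$

It follows that $\|K_ex\|\le3\beta\|x\|+\beta^{-3}\nu_e^x(x)$. Exchanging $S_e$ and $I-S_e$ gives $\|K_e^{-1}y\|\le3\beta\|y\|+\beta^{-3}\nu_e^y(y)$. Thus $|z|'\le6\beta|z|+2\beta^{-3}\nu(z)$. Inserting (16) and using $8\beta^{-5}\mathcal C\le W$ proves (14). ∎

Lemma 5 is not sufficient by itself, since the modified scaling tolerates a larger mismatch in the compressed directions. A duality argument shows that this mismatch is harmless.

**Theorem 2.** *Assume (7) and (11). If the current scaling has quality $\rho$, then the scaling (12) has quality $\max(1,\rho/2)$.*

*Proof.* Fix $i$, and equip the space of $i$-split deviations with the nondegenerate pairing $\langle z,\zeta\rangle=\operatorname{avg}_l[z^l,\zeta^l]$. By (5), $\Phi$ is its own conjugate with respect to this pairing.

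Let $z$ be given. Choose an $i$-split $u$ whose $x$- and $y$-parts have norm at most $\kappa_e$ on every port, and such that $\langle z,u\rangle=|z|$. Then $\langle\cdot,u\rangle\le|\cdot|$, $|u|\le4\mathcal C$ and $\mu(u)\le2$. By (8),

$$
\rho^{-1}\langle\cdot,u\rangle-W-\Phi(\cdot)\le W\mu(\cdot).
$$

In finite dimensions, if a proper concave function lies below a seminorm, then some linear function lies between them. This follows from Fenchel duality, [18]. Hence there is an $i$-split $w$ such that

$$
\langle\cdot,w\rangle\le W\mu(\cdot),\qquad\langle\cdot,\rho^{-1}u-w\rangle-\Phi(\cdot)\le W .
$$

The first inequality shows that $\langle\cdot,w\rangle$ vanishes on all split deviations without mismatch. Testing on one edge at a time gives $\mu(w)=0$, and shows that the two copies of $w$ agree on the edges of level $i$. Testing with vectors of length $\kappa_e$ on the lower ports, aligned with $w$, gives $|w|\le2W$.

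Put $\hat z=\rho^{-1}u-w$. The second inequality gives $\Phi(\hat z)\le W$. Also $|\hat z|\le3W$ and $\mu(\hat z)\le2/\rho$. Lemma 5 applied to $\hat z$ gives $|\hat z|'\le22\beta W$, and by (13),

$$
|w|'\le22\beta W+320\,\mathcal C\le23\beta W .
$$

Now use (6) in the modified scaling. On edges of level $i$ only the mean of $z$ enters, since the copies of $w$ agree there. This gives $2\langle z,w\rangle\le\mu'(z)|w|'\le2W\mu'(z)$. Therefore

$$
|z|=\rho\langle z,\hat z+w\rangle\le\rho\big(W+\Phi(z)+W\mu'(z)\big)\le\rho\Psi'(z).
$$

A second application of Lemma 5, together with (13), gives

$$
|z|'\le7\beta\rho\Psi'(z)+\beta^2(W+\Phi(z))+2\beta\rho W\mu'(z)\le9\beta\rho\Psi'(z)\le\tfrac\rho2\Psi'(z).\qquad∎
$$

### 4.5 The complete algorithm

The results in this section are summarized in Algorithm 2. The first $k_0$ rounds only improve the scaling. The remaining rounds also move the center.

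> **Algorithm 2** Solution of the network problem
>
> 1. Set $k_0:=\lceil\log_2(5\sqrt\chi)\rceil$ and $\sigma:=80^{-k_0}/(15\chi^3\mathcal C)$.
> 2. Set $k_1:=\lceil2\log_2(160W\chi^2/\sigma)\rceil$, $T_e:=\sigma I$, $s:=\sigma^2$ and $z^0:=0$.
> 3. **for** $k=0,\dots,k_1-1$ **do**
> 4. &emsp; For each level, compute $n_s$ independent probes and their responses.
> 5. &emsp; Let $\hat M_e$ be the average of the computed responses of $e$.
> 6. &emsp; If $k\ge k_0$, let $z^0$ be the mean of the two copies in one computed probe.
> 7. &emsp; Modify the scaling as in (12), and express $z^0$ in the new scaling.
> 8. **end for**
> 9. At each quadratic node, return $\operatorname{prox}_{f_v}(x_v^0+y_v^0)$ in the original coordinates.

*Proof of Theorem 1.* Apply Algorithm 2 to the network from Lemma 1.

*The initial scaling.* The point $x=0$ is feasible in (3) and has cost zero. Stacked over the quadratic nodes and in the original coordinates, this gives $\|x^\star\|\le2\chi^2\sqrt{\mathcal C}$ and $\|y^\star\|\le3\chi^3\sqrt{\mathcal C}$. By (4), $|z^\star|\le15\chi^3\mathcal C$. Thus $|z^\star|\le80^{-k_0}$ in the initial scaling.

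This scaling leaves the matrices $H_v$ unchanged, so $2\chi\Phi_v(z)\ge\|x_v\|^2+\|y_v\|^2$ at quadratic nodes. Let $z$ be a split deviation with $\Phi(z)<\infty$. By the Cauchy–Schwarz inequality and (4), the quadratic nodes contribute at most $\sqrt{2\chi}\,(\mathcal C+\Phi(z))$ to $|z|$.

At a bound node, both $x^\star+x^l$ are nonnegative. Hence $\operatorname{avg}_l|x^l|\le|\bar x|+2|x^\star|$, and similarly for $y$. The means are bounded by the values at the parent and the mismatch. Altogether,

$$
|z|\le2\sqrt{2\chi}\,(\mathcal C+\Phi(z))+2\mathcal C\mu(z)+2\le5\sqrt\chi\,\Psi(z).
$$

The initial scaling therefore has quality $5\sqrt\chi$.

*The rounds.* Call a round successful if all its probes have the accuracy in Lemma 4 and (11) holds. Suppose that the rounds before round $k$ are successful. It is shown by induction that (7) holds in round $k$, and that the scaling has quality $\max(1,2^{-k}5\sqrt\chi)$.

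The statement about the quality follows from Theorem 2. For $k\le k_0$ the center is zero, and $|z^\star|\le80^{k-k_0}\le1$ by (13). In a round $k\ge k_0$ the quality is one, so the exact probe satisfies $|\bar\zeta|\le3W$. The new center is then within $4W$ of $z^\star$ before the scaling is modified, and within $320W$ afterwards.

*The output.* Let $\Delta x_v$ be the error at a quadratic node in the original coordinates. By (7) in the final scaling,

$$
\chi^{-1}\|\Delta x_v\|^2\le\Delta x_v^TH_v\Delta x_v\le\frac{\|p_v^0-p_v^\star\|^2}{4s}\le\frac{(160W)^2}{\sigma^22^{k_1}}\le\chi^{-4}.
$$

This is the accuracy required in Lemma 1.

*Probability and cost.* The matrix Hoeffding inequality, [19], is used in the following form. The average of $n_s$ independent, identically distributed symmetric $d\times d$ matrices of norm at most one differs from its mean by more than $\delta$ with probability at most $2d\exp(-n_s\delta^2/32)$.

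Apply it to the symmetric parts of the exact responses, with $\delta=\beta^4/2$. Take $n_s=O(\log(\mathcal Ck_1))$ large enough, and $\vartheta=1/(20k_1Dn_s)$ in Lemma 4. By a union bound, all rounds are successful with probability at least $9/10$.

There are $k_1=O(\Lambda)$ rounds. Up to and including the first unsuccessful one, each has expected cost $\tilde O(\mathcal C)$ by Lemma 4. Stop the algorithm if it exceeds ten times the resulting bound on the total. By Markov's inequality, this adds at most $1/10$ to the failure probability. ∎

**Remark 2.** The recursion in the proof of Lemma 4 is the only factorization of the whole tree, and it is performed $\tilde O(1)$ times per round. In contrast to a modification of the Riccati factorization, a step in Algorithm 1 is not propagated towards the root. This is why the many small stages do not multiply the cost of the large ones.

## 5 Extension to Separable Problems

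Problems such as MPC of interconnected systems have sparsity in space as well as in time, and are often factorized by nested dissection. Consider

$$
\text{minimize}\ \sum_{j=1}^m\big(\tfrac12q_jx_j^2+c_jx_j\big)\quad\text{subject to}\quad Ax=d,\quad\underline x\preceq x\preceq\overline x,\tag{17}
$$

where $q_j\ge0$, $A$ has no zero rows, and each column has $O(1)$ nonzero entries. LPs are the case $q=0$. A set of columns *touches* a row if one of them is nonzero there.

Fix constants $0\le\alpha<1$, $b_0<1$ and $c_0$. The matrix $A$ is called *$\alpha$-separable* if every set of columns that touches $k$ rows can be split into two parts such that

- each part touches at most $b_0k+c_0k^\alpha$ rows, and
- at most $c_0k^\alpha$ rows are touched by both parts.

This holds when the hypergraph of $A$ and its subhypergraphs have balanced separators of size $O(k^\alpha)$, which is the setting of [8], [9]. Split the columns recursively in this way until $O(1)$ rows are touched, and then into halves. This gives a binary *separator tree* of depth $D=O(\log m)$ whose leaves are the columns.

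**Theorem 3.** *Assume that (17) is feasible, that its data are bounded by $L\ge1$ in absolute value, and that $A$ is $\alpha$-separable with a given separator tree. For $0<\varepsilon<1$, an $\varepsilon$-solution can be found with probability at least $3/4$ in*

$$
\tilde O\big((m+m^{3\alpha})\log(2mL/\varepsilon)\big)
$$

*operations.*

*Proof.* Call a row a *boundary row* of the node $v$ if it is touched by columns both inside and outside $v$. Let $r_v$ be the number of such rows. The edge above $v$ carries the partial sum $\sum_{j\in v}A_{ij}x_j$ for each boundary row $i$. A leaf holds its variable, cost and bounds. An inner node adds the partial sums of its children. The equation for a row is imposed at the lowest node that contains all columns touching it.

This is a problem in the form (2) with $\mathcal C=O(m+\sum_vr_v^3)$. All partial sums are at most $mL^2$ in absolute value, and a solution of accuracy $\varepsilon/O(m)$ gives an $\varepsilon$-solution of (17). It remains to bound $\sum_vr_v^3$.

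Let $s_u$ be the number of rows shared by the two children of $u$. Each boundary row of $v$ is shared at some proper ancestor of $v$. Charge it to the lowest such ancestor, and let $r_{u,v}$ be the number of rows that $v$ charges to $u$.

At a fixed depth, at most one node under each child of $u$ can charge a given row to $u$. Otherwise the row would be shared at a lower common ancestor. Hence $\sum_vr_{u,v}\le2s_u$ at each depth, and

$$
\sum_vr_v^3\le D^2\sum_u\sum_vr_{u,v}^3\le8D^3\sum_us_u^3 .
$$

Let $k_u$ be the number of rows touched by $u$. Then $s_u=O(1+k_u^\alpha)$. The nodes at one depth have disjoint sets of columns, so their $k_u$ sum to $O(m)$. Each depth therefore contributes $O(m+m^{3\alpha})$ to $\sum_us_u^3$. The result follows from Theorem 1. ∎

## 6 Conclusions

It has been shown that a convex QP on a tree of degree at most three, with a known bound on an optimal solution, can be solved to accuracy $\varepsilon$ within the classical operation count of polylogarithmically many factorizations per digit. The stage sizes can be arbitrary. The result covers MPC problems with state and input constraints and singular weights, and it gives the classical nested dissection time for separable LPs.

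The algorithm is randomized and is analyzed in exact arithmetic. Its constants are large, and no numerical evaluation has been made. It remains open whether $\sum_vn_v^3$ can be replaced by $\sum_vn_v^\omega$, and whether an AS method can attain the same bound.
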